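\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\var}{var}

\title{Optimal BRAVO Constants for Queues with Reneging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how regular reneging can make the output of a first-come first-served queue. For the M/M/$s$+G queue with a given load and a given positive loss fraction, we find the exact minimum, over all patience distributions, of the asymptotic variance-to-mean ratio of the number of customers served. The minimizer is unique: each customer has either one fixed patience time or infinite patience. When the arrival rate equals the service capacity and the loss fraction tends to zero, the smallest possible limit is $7/12$ for a bounded number of servers, and $0.5388\ldots$ when the number of servers may grow. The same two constants are optimal for finite birth--death queues with monotone balking and reneging rates. For the GI/GI/1+GI queue, with fixed interarrival and service laws having squared coefficients of variation $c_a^2<\infty$ and $0<c_s^2<\infty$, the optimal constant in the same regime is $(c_a^2+c_s^2)/3-c_s^6/[3(c_a^2+c_s^2)^2]$.
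\end{abstract}

\section{Introduction}

Customers who give up waiting thin the stream that passes through a queue, and they do so most heavily when the queue is long. This feedback can make the stream of served customers more regular than either the arrivals or the services. We ask how much more regular it can become.

Let $N(0,t]$ be the number of service completions in $(0,t]$. Its asymptotic index of dispersion is
\begin{equation}\label{eq:D}
\D=\lim_{t\to\infty}\frac{\var N(0,t]}{\E N(0,t]}.
\end{equation}
A stable M/M/$s$ queue has $\D=1$. A queue is \emph{balanced} if its arrival rate equals its service capacity. In many balanced systems $\D$ tends to a constant below one as the fraction of lost customers vanishes. This effect is known as BRAVO (Balancing Reduces Asymptotic Variance of Outputs).

Daley, Nazarathy and Wang \cite{DNW} derived a formula for $\D$ for thinned counts in finite birth--death processes. They used it to exhibit BRAVO numerically in the M/M/$s$/$K$+M queue, and left the asymptotic analysis with reneging open. We find the best constant attainable by any monotone scheme of balking and reneging rates in their framework. We also solve the problem for general patience distributions, where the queue length is no longer a birth--death process.

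Theorem~\ref{thm:exact} gives the exact minimum of $\D$ in M/M/$s$+G for each number of servers, load and positive loss fraction. Theorem~\ref{thm:balanced} gives the optimal constants for balanced queues with Poisson arrivals, exponential servers and vanishing loss. They are $7/12$ for boundedly many servers and $0.5388\ldots$ in general. Theorem~\ref{thm:GI} gives the optimal heavy-traffic constant for one server with general finite-variance interarrival and service times. Service is first-come first-served throughout, and we do not treat several servers with non-exponential service.

The constants previously found for balanced Markovian queues include $2/3$ for M/M/1/$K$ \cite{NW} and $2(1-2/\pi)$ for M/M/1 \cite{AMNW}. For M/M/$s$/$K$ with a buffer of order $\sqrt s$, Daley, van Leeuwaarden and Nazarathy \cite{DLN} obtained a family of constants whose minimum is approximately $0.6018$. This is the smallest earlier value we know of for a balanced queue of this kind with vanishing loss. They also proved an asymptotic lower bound of $1/2$ for constant birth rates, by writing $1-\D$ in terms of an average of $x(1-x)$. Our optimization develops that observation by identifying the values of $x$ that are available. The threshold $1/2$ also appears in the work of Pietzonka and Coghi \cite{PC} on counts in Markov processes at equilibrium. For GI/G/1/$K$, the constant $(c_a^2+c_s^2)/3$ was conjectured in \cite{Naz}.

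Brownian calculations related to output variance are given in \cite{GW,Wil}. Diffusion limits with general patience, and convergence of the stationary laws, are in \cite{LWY,RW}. You \cite{You} studies how abandonment reduces the variance of the admitted \emph{work} in the diffusion limit. Our concern is the \emph{number} served, optimized over patience laws, with $t\to\infty$ taken before any heavy-traffic limit.

The proofs express $\D$ through the Mills ratio (tail divided by density) of the offered waiting time. For exponential servers the expression is exact, and uses the Markov process of Baccelli and Hebuterne \cite{BH}. For general service it is approximate, with an error that vanishes however the patience law varies. There we compare the generator of the queue with that of a diffusion. Huang and Gurvich \cite{HG} used this method to approximate stationary expectations in M/GI/1+GI uniformly over families of patience laws.

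Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:examples} gives examples.

\section{Setup and Main Results}\label{sec:results}

There are $s$ identical servers. We choose the time unit so that their total capacity is one, and write $\rho$ for the arrival rate. The queue starts with an arrival to an empty system.

Patience times $\theta\in[0,\infty]$ are i.i.d.\ and independent of arrivals and services. A customer is served if and only if the waiting time offered to that customer is at most $\theta$. Put
\[
G(x)=\Prob(\theta<x),\qquad \Gb=1-G,\qquad b(x)=1-\rho\,\Gb(x).
\]
Thus $G$ is left-continuous, $G(0)=0$, and $b$ is nondecreasing. All patience laws are assumed \emph{stable}, meaning that $\rho\,\Prob(\theta=\infty)<1$, or equivalently $b(\infty)>0$. The \emph{threshold law} $G_{\tau,\beta}$ has mass $\beta$ at $\tau\in[0,\infty)$ and mass $1-\beta$ at $\infty$.

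Let $\ell$ be the long-run fraction of customers lost. The throughput, the idle capacity, and the ratio of lost work to idle capacity are
\begin{equation}\label{eq:param}
\lb=\rho(1-\ell),\qquad \iota=1-\lb,\qquad w=\rho\ell/\iota .
\end{equation}
Since $1-\rho=(1-w)\iota$, balance means $w=1$. For $v\ge0$ define
\[
\gamma_v(u)=\frac{u}{u+v(1-u)},\qquad 0<u\le1 .
\]

\subsection*{Poisson Arrivals and Exponential Servers}

In M/M/$s$+G, let $\pi_k$, for $k<s$, be the stationary probability that exactly $k$ servers are busy. Then
\begin{equation}\label{eq:pi}
\pi_k=\pi_0\frac{(s\rho)^k}{k!},\qquad \iota=\sum_{k=0}^{s-1}\pi_k\Big(1-\frac ks\Big).
\end{equation}
Write
\begin{equation}\label{eq:h}
P_k=\sum_{j=0}^k\pi_j,\qquad h_k=\frac{\ell P_k}{\pi_k},\qquad a=P_{s-1},\qquad \alpha=1-a .
\end{equation}
So $a$ is the probability that some server is free. By \eqref{eq:param} and \eqref{eq:pi}, all these quantities are determined by $(s,\rho,\ell)$.

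\begin{theorem}\label{thm:exact}
Fix $s\ge1$, $\rho>0$, and a value $\ell>0$ that is the loss fraction of some stable M/M/$s$+G queue with these parameters. Put
\[
z=\min\Big\{\frac{1+\iota}{2},\,\gamma_w(\alpha)\Big\},\qquad g_*(u)=\max\{\gamma_w(u),z\}.
\]
Every stable patience law with loss fraction $\ell$ satisfies $\D\ge\D_*$, where
\begin{equation}\label{eq:Dstar}
\D_*=1-\frac2{\lb}\bigg[\rho\sum_{k=0}^{s-2}\pi_kh_k(1-h_k)-\iota\alpha\gamma_w(\alpha)
+\int_0^\alpha g_*(u)\big(1+\iota-g_*(u)\big)\dd u\bigg].
\end{equation}
Equality holds for exactly one such law, namely $G_{\tau,\beta}$ with
\[
\tau=\frac1\iota\int_{\gamma_w^{-1}(z)}^{\alpha}\frac{\mathrm du}{u+w(1-u)},\qquad
\beta=\frac{\iota}{\rho}\Big(\frac1z-1+w\Big).
\]
\end{theorem}

The next result also covers losses that depend on the queue length. A \emph{balanced monotone birth--death queue} is an irreducible birth--death process on $\{0,\ldots,J\}$, with $s\le J<\infty$ and rates
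\[
1=\lambda_0=\cdots=\lambda_{s-1}\ge\lambda_s\ge\cdots\ge\lambda_J=0,\qquad
\mu_k=\frac{\min(k,s)}{s}+\delta_k .
\]
The total reneging rate $\delta_k$ is nondecreasing and vanishes for $k\le s$. A death in state $k$ is a service completion with probability $q_k=\min(k,s)/(s\mu_k)$. Here $\rho=1$, the fraction $\ell$ includes all lost customers, and \eqref{eq:param}--\eqref{eq:h} still apply. The class includes the balanced M/M/$s$/$K$+M queues of \cite[Example 1]{DNW}.

Define
\begin{equation}\label{eq:C}
\cC(a)=1-\frac4\pi a^2(1-a\log2)-
\begin{cases}
\frac5{12}-a^2+\frac23a^3, & 0\le a\le\frac12,\\[2pt]
2a(1-a)^2, & \frac12\le a\le1,
\end{cases}
\end{equation}
and
\[
a_*=\frac{\pi}{2\pi-2+\sqrt{(2\pi-2)^2-3\pi^2+6\pi\log2}}=0.5584\ldots .
\]

\begin{theorem}\label{thm:balanced}
Consider a sequence of balanced M/M/$s$+G queues, or of balanced monotone birth--death queues, with $\ell\to0$. All other parameters, including $s$, may vary. If $a\to a_0$, then $\liminf\D\ge\cC(a_0)$. For each $a_0\in[0,1]$, each of the two classes contains such a sequence with $\D\to\cC(a_0)$.

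Consequently, whether or not $a$ converges,
\[
\liminf\D\ge\cC(a_*)=0.5388\ldots,
\]
and $\liminf\D\ge7/12$ if $s$ is bounded. Both constants are attained as limits in each class, the second for every fixed $s$.
\end{theorem}

\subsection*{General Interarrival and Service Times}

Now let $s=1$. Fix positive random variables $S$ and $U$ with mean one and variances $c_s^2\in(0,\infty)$ and $c_a^2\in[0,\infty)$. In the GI/GI/1+GI queue, service times are distributed as $S$ and interarrival times as $T=U/\rho$. Put $\sigma^2=c_a^2+c_s^2$ and
\begin{equation}\label{eq:B}
\cB(v)=\frac{c_a^2c_s^2}{\sigma^2}+\sigma^2\int_0^1\Big[\Big(\gamma_v(u)-\frac{c_s^2}{\sigma^2}\Big)^{+}\Big]^2\dd u .
\end{equation}

\begin{theorem}\label{thm:GI}
Let $\rho$ and the stable law $G$ vary in any way such that $\rho\to1$, $\ell\to0$ and $w\to w_0\in(0,\infty)$. Then $\D$ exists for all but finitely many queues in the sequence, and
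\[
\liminf\D\ge\cB(w_0).
\]
For every $w_0\in(0,\infty)$ there is such a sequence with threshold laws and $\D\to\cB(w_0)$. In particular, for $\rho=1$ and $\ell\to0$ the smallest possible limit is
\[
\cB(1)=\frac{c_a^2+c_s^2}{3}-\frac{c_s^6}{3(c_a^2+c_s^2)^2}.
\]
It is attained by $G_{\tau,\beta}$ with $\beta\to0$ and $\tau=c_a^2\sigma^2/(2c_s^2\beta)$.
\end{theorem}

\subsection*{A Special Case}

For one exponential server, the bound $7/12$ holds without passing to a limit.

\begin{corollary}\label{cor:one}
Among balanced M/M/1+G queues with loss fraction $\ell\in(0,1/3]$,
\[
\min_G\D=\frac7{12}+\frac{\ell(4-15\ell+3\ell^2)}{12(1-\ell)} .
\]
Hence $\D>7/12$ whenever at most $28\%$ of the customers are lost.
\end{corollary}

\begin{proof}
The law $G_{0,\beta}$ has loss fraction $\beta/(1+\beta)$, so each such $\ell$ occurs. In Theorem~\ref{thm:exact} we have $\iota=\ell$, $\lb=\alpha=1-\ell$, $\gamma_w(u)=u$ and $z=(1+\ell)/2$. The integral in \eqref{eq:Dstar} equals $\alpha z^2-(\alpha-z)^3/3$, and substitution gives the formula. Finally, $4-15\ell+3\ell^2>0$ for $\ell\le0.28$.
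\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

We begin with a lemma on Mills ratios that supplies both the lower bounds and the extremal laws. We then compute $\D$ exactly for M/M/$s$+G and pass to the balanced limit. The last three subsections treat GI/GI/1+GI.

Arrivals to an empty system are regeneration epochs. Let $X$ be the length of a cycle and $Y$ the number served in it. If both have finite second moments, the variance theorem for cumulative processes \cite{Smith} gives
\begin{equation}\label{eq:regen}
\D=\frac{\E(Y-\lb X)^2}{\E Y},\qquad \lb=\frac{\E Y}{\E X}.
\end{equation}
The count in the cycle covering time $t$ has second moment $o(t)$, so it does not affect \eqref{eq:D}.

\subsection*{A Lemma on Mills Ratios}

Fix $d>0$, $\rho>0$ and $\alpha\in(0,1]$. For a stable $G$, define on $[0,\infty)$
\begin{equation}\label{eq:p}
p(x)=p(0)\exp\Big(-\frac1d\int_0^xb\Big),\qquad u(x)=\int_x^\infty p,
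\end{equation}
where $p(0)$ is chosen so that $u(0)=\alpha$. Put
\begin{equation}\label{eq:g}
\eps=1-\rho+\rho\int_0^\infty Gp,\qquad v=\frac\rho\eps\int_0^\infty Gp,\qquad
g(x)=\frac{\eps}{d}\,\frac{u(x)}{p(x)} .
\end{equation}
In our applications $\eps>0$, which we assume. Note that $1-\rho=(1-v)\eps$.

\begin{lemma}\label{lem:mills}
\emph{(a)} The function $g$ is nonincreasing, $g'=(bg-\eps)/d$ almost everywhere, and
\[
\gamma_v(u(x))\le g(x)\le g(0)=\gamma_v(\alpha)\le1 .
\]
\emph{(b)} Let $\eps,v>0$ satisfy $1-\rho=(1-v)\eps$, and let $z\in[\eps,\gamma_v(\alpha)]$. Exactly one stable law gives these values of $\eps$ and $v$ in \eqref{eq:g} and has $g=\max\{\gamma_v(u),z\}$. It is $G_{\tau,\beta}$ with
\begin{equation}\label{eq:taubeta}
\tau=\frac d\eps\int_{\gamma_v^{-1}(z)}^\alpha\frac{\mathrm dy}{y+v(1-y)},\qquad
\beta=\frac\eps\rho\Big(\frac1z-1+v\Big).
\end{equation}
\end{lemma}

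\begin{proof}
(a) We have
\begin{equation}\label{eq:gint}
g(x)=\frac\eps d\int_0^\infty\exp\Big(-\frac1d\int_x^{x+y}b\Big)\dd y ,
\end{equation}
which is nonincreasing because $b$ is nondecreasing. The differential equation follows from \eqref{eq:p}. Also
\[
d\cdot p(x)=\int_x^\infty bp=(1-\rho)u(x)+\rho\int_x^\infty Gp\le\eps\big[u(x)+v(1-u(x))\big],
\]
with equality at $x=0$. This proves the bounds.

(b) The required form of $g$ is equivalent to
\[
u'=-\frac\eps d\min\Big\{u+v(1-u),\,\frac uz\Big\},\qquad u(0)=\alpha .
\]
This equation has a unique solution. It decreases to zero and reaches $u_*=\gamma_v^{-1}(z)$ at time $\tau$. For $p=-u'$, the function $-d\cdot p'/p$ equals $(1-v)\eps=1-\rho$ before $\tau$ and $\eps/z$ after $\tau$. By left-continuity, the only possible law is $G_{\tau,\beta}$.

This is a stable probability law, since $\beta>0$ and $\rho(1-\beta)=1-\eps/z\in[0,1)$. Using $u_*/z=u_*+v(1-u_*)$ we get $\rho\int Gp=\rho\beta u_*=\eps v$. So \eqref{eq:g} returns the prescribed $\eps$ and $v$.
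\end{proof}

\subsection*{The Exact Variance for Exponential Servers}

We use the following description of M/M/$s$+G from \cite{BH}. While some server is free, the state $Z(t)$ is the number $k<s$ of busy servers. Otherwise it is the offered waiting time $x>0$. These two parts of the state space are regarded as disjoint, and $x=0$ is identified with $k=s-1$. The variable $x$ decreases at unit speed while positive. At rate $\rho\Gb(x)$ it jumps up by an independent exponential amount of mean one.

For stable $G$ this Markov process is positive recurrent. Its stationary law consists of \eqref{eq:pi} and the density \eqref{eq:p} with $d=1$ and $p(0)=\rho\pi_{s-1}$. Poisson arrivals see time averages, so $\ell=\int Gp$. Hence $\eps=\iota$ and $v=w$ in \eqref{eq:g}.

\begin{lemma}\label{lem:exact}
For a stable M/M/$s$+G queue,
\begin{equation}\label{eq:exact}
\D=1-\frac2{\lb}\bigg[\rho\sum_{k=0}^{s-2}\pi_kh_k(1-h_k)-\iota\alpha\gamma_w(\alpha)
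+\int_0^\infty g(1+\iota-g)\,p\bigg].
\end{equation}
\end{lemma}

\begin{proof}
The generator maps $\e^{cx}$ to $c\,\e^{cx}[\rho\Gb(x)/(1-c)-1]$. For small $c>0$ this gives a geometric drift condition outside a bounded set. From bounded sets the empty state is reached in bounded time with probability bounded below. So $X$ has all moments, and so does $Y$, which is at most the number of arrivals in the cycle. Thus \eqref{eq:regen} applies.

Let $A(t)$ count the upward jumps of $Z$, that is, the arrivals that will be served. Define $f$ on the discrete states by $f(k+1)-f(k)=-h_k$. On the continuous part, let $f$ equal its value at $k=s-1$ plus
\[
g(0)-g(x)-\int_0^x(1-g).
\]
We claim that $M(t)=A(t)+f(Z(t))-f(Z(0))-\lb t$ is a martingale.

A jump from $x\ge0$ to $x+\xi$ changes $M$ by
\[
g(x)+\Big[1-g(x+\xi)-\int_0^\xi\big(1-g(x+y)\big)\dd y\Big].
\]
The bracket is the integral of $1-g(x+\cdot)$ against the compensated one-jump process $1\{\xi\le y\}-y\wedge\xi$. It therefore has mean zero and variance $\E(1-g(x+\xi))^2$. Between jumps, $f(Z)$ changes at rate $g'+1-g=\lb-\rho\Gb g$. So $M$ has zero drift on the continuous part.

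On the discrete part, a jump $k\to k+1$ changes $M$ by $1-h_k$, and the reverse jump changes it by $h_k$. Since $p(0)=\int bp=(1-\rho)\alpha+\rho\ell$, we have
\[
p(0)(1-h_{s-1})=p(0)-\rho\ell(1-\alpha)=\iota\alpha=p(0)g(0).
\]
So the upward jump from $s-1$ has mean $1-h_{s-1}$. The drift at each $k<s$ is then $\rho(1-h_k)+(k/s)h_{k-1}-\lb$, which vanishes by \eqref{eq:pi} and \eqref{eq:h}. This proves the claim.

Over a cycle $M$ changes by $Y-\lb X$. By optional stopping and \eqref{eq:regen}, $\lb\D$ is the stationary rate at which $M$ accumulates squared jumps. Jumps land at $y>0$ with intensity
\[
p(0)\e^{-y}+\int_0^y\rho\Gb(x)p(x)\e^{x-y}\dd x=p(y),
\]
because $(\e^xp)'=\rho\Gb\e^xp$. Therefore
\[
\lb\D=\rho\sum_{k=0}^{s-2}\pi_k\big[(1-h_k)^2+h_k^2\big]+p(0)g(0)^2+\int_0^\infty\big[(1-b)g^2+(1-g)^2\big]p .
\]
Integrating $(pg^2)'=bpg^2-2\iota pg$ gives $\int bpg^2=2\iota\int pg-p(0)g(0)^2$. Substitute this together with $p(0)g(0)^2=\iota\alpha\gamma_w(\alpha)$ and $\rho\sum_{k\le s-2}\pi_k+\alpha=\lb$ to obtain \eqref{eq:exact}.
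\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Given $(s,\rho,\ell)$, only the integral in \eqref{eq:exact} depends on $G$. By Lemma~\ref{lem:mills}(a), $g(x)$ lies in $[\gamma_w(u(x)),\gamma_w(\alpha)]$. The unique maximizer of $y(1+\iota-y)$ on this interval is $g_*(u(x))$. Changing variables from $x$ to $u$ gives $\D\ge\D_*$, with equality exactly when $g=g_*(u)$.

Since $b\le1$, \eqref{eq:gint} gives $\gamma_w(\alpha)=g(0)\ge\iota$. Hence $z\in[\iota,\gamma_w(\alpha)]$, and Lemma~\ref{lem:mills}(b) provides a unique law with $g=g_*(u)$. Its density has mass $\alpha$ and initial value $\iota\alpha/\gamma_w(\alpha)=\rho\pi_{s-1}$. Together with the given $\pi_k$, this density is therefore the stationary law of the new queue, whose loss fraction is $\iota w/\rho=\ell$.
\end{proof}

\subsection*{The Balanced Limit}

Let $\rho=1$. The sum in \eqref{eq:pi} telescopes to give $\pi_{s-1}=\iota=\ell$. Write $\pi_k=a\tilde\pi_k$ for $k<s$, where $\tilde\pi$ is the Poisson$(s)$ law conditioned to be below $s$. Then
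\begin{equation}\label{eq:ell}
\ell=a\tilde\pi_{s-1},\qquad \tilde\pi_{s-1}\sim\sqrt{2/(\pi s)}\quad(s\to\infty).
\end{equation}
The next calculation is essentially that of \cite[Section 3]{DLN}.

\begin{lemma}\label{lem:poisson}
If $\rho=1$, $\ell\to0$ and $a\to a_0$, then
$\sum_{k=0}^{s-2}\pi_kh_k(1-h_k)\to\frac2\pi a_0^2(1-a_0\log2)$.
\end{lemma}

\begin{proof}
The ratio $P_k/\pi_k=1+k/s+k(k-1)/s^2+\cdots$ increases in $k$, so $0\le h_k\le h_{s-1}=a$. Along a subsequence with $s$ bounded, \eqref{eq:ell} gives $a\to0$, and the claim follows.

Suppose that $s\to\infty$. Let $\overline\Phi$ be the standard normal tail and $\mathcal N$ a standard normal variable. By the central and local limit theorems for the Poisson law, $h_k/a$ with $k\sim\tilde\pi$ converges in distribution to
\begin{equation}\label{eq:Xi}
\Xi=2\e^{\mathcal N^2/2}\,\overline\Phi(|\mathcal N|).
\end{equation}
We have $\E\Xi=4(2\pi)^{-1/2}\int_0^\infty\overline\Phi=2/\pi$. Polar coordinates give $\overline\Phi(y)^2=\pi^{-1}\int_0^{\pi/4}\e^{-y^2/(2\sin^2t)}\dd t$ for $y\ge0$, whence
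\[
\E\Xi^2=\frac4\pi\int_0^{\pi/4}\tan t\dd t=\frac{2\log2}\pi .
\]
The omitted term $k=s-1$ is at most $\ell$. So the sum tends to $a_0^2\E\Xi-a_0^3\E\Xi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Put
\[
I(\alpha)=\int_0^\alpha\max_{u\le y\le\alpha}y(1-y)\dd u .
\]
This equals $\alpha^2(1-\alpha)$ for $\alpha\le\frac12$, and $\alpha/4-(\alpha-\frac12)^3/3$ otherwise. So the last term subtracted in \eqref{eq:C} is $2I(1-a)$.

\emph{General patience.} By \eqref{eq:Dstar} and Lemma~\ref{lem:poisson}, $\D_*\to\cC(a_0)$, which gives the lower bound. The law $G_{0,\beta}$ has $\alpha/a=\tilde\pi_{s-1}/\beta$, so every $a\in(0,1/(1+\tilde\pi_{s-1})]$ occurs. Take the minimizer of Theorem~\ref{thm:exact} at the corresponding loss fraction. Letting $s\to\infty$ and $a\to a_0$ attains $\cC(a_0)$. Fixing $s$ and letting $a\to0$ attains $\cC(0)$.

\emph{Birth--death queues.} Extend the notation $\pi_k$, $P_k$ to all states, and set
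\[
g_k=\frac1{\pi_k\lambda_k}\sum_{j=0}^k\pi_j\Big(\lb-\frac{\min(j,s)}s\Big).
\]
Theorem~1 of \cite{DNW}, with no births counted, states that
\begin{equation}\label{eq:DNW}
\D=1+\frac2{\lb}\sum_{k=0}^{J-1}\pi_k\lambda_k\,g_k(g_k-q_{k+1}).
\end{equation}
For $k<s$ we have $g_k=1-h_k$ and $q_{k+1}=1$. For $k\ge s-1$, with $u_k=1-P_k$,
\[
g_k=\frac{\ell u_k}{\pi_k\lambda_k}
=\ell\Big(\frac1{\mu_{k+1}}+\frac{\lambda_{k+1}}{\mu_{k+1}\mu_{k+2}}+\cdots\Big).
\]
The last expression is nonincreasing in $k$, and $\pi_k\lambda_k\le\pi_{s-1}=\ell$. Hence $u_k\le g_k\le g_{s-1}=\alpha$. Moreover $\pi_k\lambda_kq_{k+1}=\pi_{k+1}\le\pi_k\lambda_k$ and $\pi_{k+1}=u_k-u_{k+1}$. It follows that
\begin{equation}\label{eq:BDbound}
\sum_{k\ge s-1}\pi_k\lambda_kg_k(g_k-q_{k+1})\ge-\sum_{k\ge s-1}(u_k-u_{k+1})\,g_k(1-g_k)\ge-I(\alpha).
\end{equation}
Now \eqref{eq:DNW} and Lemma~\ref{lem:poisson} give $\liminf\D\ge\cC(a_0)$.

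For attainment take $\delta_k\equiv0$, so that the first inequality in \eqref{eq:BDbound} is an equality. Choose $n\ge s$, and let $\lambda_k=1$ for $k<n$ and $\lambda_k=1-\beta$ for $n\le k<J$. In the limit $J\to\infty$ we have $g_k=\max\{u_k,u_{n-1}\}$ for $k\ge s-1$. The masses of $\{k<s\}$, $\{s\le k<n\}$ and $\{k\ge n\}$ are then proportional to $1/\tilde\pi_{s-1}$, $n-s$ and $1/\beta$. Choose $s,n,\beta$ so that $\ell\to0$ and these masses tend to
\[
a_0,\qquad (\tfrac12-a_0)^+,\qquad \min\{1-a_0,\tfrac12\}.
\]
If $a_0=0$, any fixed $s$ will do. With $J$ growing fast enough, the middle sum in \eqref{eq:BDbound} tends to $I(1-a_0)$.

\emph{The constants.} If $s$ is bounded then $a\to0$, and $\cC(0)=7/12$. On $(0,\frac12]$,
\[
\cC'(a)=a\Big[2-\frac8\pi+\Big(\frac{12\log2}\pi-2\Big)a\Big]<0 .
\]
On $[\frac12,1]$, $\cC'(a)=-2+(8-8/\pi)a-(6-12\pi^{-1}\log2)a^2$. The zeros of this quadratic are $a_*$ and a number greater than one. So $\cC$ is minimized at $a_*$, and passing to subsequences completes the proof.
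\end{proof}

\subsection*{Comparison with a Diffusion Density}

We turn to GI/GI/1+GI and consider a sequence with $\rho\to1$ and $\ell\to0$. Statements below hold for all sufficiently late members of the sequence. The constants $C$ and $c$ do not depend on the member.

The offered waiting times form the Markov chain
\[
V_{n+1}=(V_n+\Delta_n)^+,\qquad \Delta_n=B_nS_n-T_n,\qquad B_n=1\{\theta_n\ge V_n\}.
\]
Dropping the index, we have $\E_x\Delta=-b(x)/\rho$, $\Delta\le S-T$ and $|\Delta|\le W:=S+2U$. Since $S-U$ is centred and nondegenerate, there is $c>0$ with
\begin{equation}\label{eq:nondeg}
\Prob(S-T\le-2c)\ge c,\qquad \Prob(S-T\ge2c)\ge c .
\end{equation}

Let $\Theta=\min\{n\ge1:V_n=0\}$. Stability, \eqref{eq:nondeg} and Foster's criterion give $\E_0\Theta<\infty$. The stationary law $\nu$ satisfies
\[
\nu(F)=\frac{\E_0\sum_{n<\Theta}F(V_n)}{\E_0\Theta},\qquad \nu(G)=\ell,\qquad \nu(b)=\iota .
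\]
By truncation and dominated convergence, every Lipschitz $F$ satisfies
\begin{equation}\label{eq:stat}
\E_\nu[F(V_1)-F(V_0)]=0 .
\end{equation}
The choice $F(x)=x$ gives $\rho\,\E_\nu(V_0+\Delta_0)^-=\iota$.

Next take $F(x)=(x-y)^+$ with $y\ge0$. Its increment is nonnegative when $x\le y$, and equals $\Delta+(y-x-\Delta)^+$ when $x>y$. By \eqref{eq:nondeg} and \eqref{eq:stat},
\[
c^2\nu(y,y+c]\le\nu(|b|)/\rho\le|1-\rho|/\rho+\ell .
\]
The same bound holds for $c^2\nu\{0\}$, since for $x=y=0$ the increment is $(S-T)^+$. Thus
\begin{equation}\label{eq:spread}
\sup_y\nu[y,y+M]\to0\qquad\text{for each fixed }M .
\end{equation}

From now on we use \eqref{eq:p}--\eqref{eq:g} with $d=\sigma^2/2$ and $\alpha=1$. Then $\eps=d\cdot p(0)>0$ and $g(0)=1$. Put $\eta=\eps+\iota+\rho\ell$, so that $\eps+|1-\rho|\le\eta$. For $m\in\{1,g,g^2\}$ define
\[
\psi(x)=\frac{\eps}{d\cdot p(x)}\int_x^\infty mp\quad(x\ge0),\qquad
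\psi(x)=\psi(0)=\int_0^\infty mp\quad(x<0),
\]
and $\Psi(x)=\int_0^x\psi$.

\begin{lemma}\label{lem:taylor}
For $x\ge0$,
\begin{equation}\label{eq:taylor}
\rho\,\E_x[\Psi(x+\Delta)-\Psi(x)]=-\eps m(x)+R(x),
\end{equation}
where $\sup|R|\le C\eta$ and $\nu(|R|)=o(\eta)$. Consequently
\begin{equation}\label{eq:compare}
\eps\,\nu(m)=\iota\int_0^\infty mp+o(\eta).
\end{equation}
\end{lemma}

\begin{proof}
For $x\ge0$, $\psi(x)$ is given by \eqref{eq:gint} with the extra factor $m(x+y)$ in the integrand. As $m$ is nonincreasing with values in $[0,1]$, so is $\psi$. The same representation gives $b\psi\le\eps m$.

We fix the version of the derivative given by $\psi'=(b\psi-\eps m)/d$ on $[0,\infty)$ and $\psi'=0$ on $(-\infty,0)$. Then $-\eta/d\le\psi'\le0$ everywhere. Taylor's formula gives \eqref{eq:taylor} with
\[
R(x)=\Big(\frac\rho2\E_x\Delta^2-d\Big)\psi'(x)
+\rho\,\E_x\Big[\Delta^2\int_0^1(1-t)\big(\psi'(x+t\Delta)-\psi'(x)\big)\dd t\Big].
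\]
Hence $|R|\le C\eta$. For any $M>0$, we also have
\[
|R(x)|\le C\eta\big(G(x)+|1-\rho|\big)+C\eta\,\E[W^2;W>M]+C\omega(x),
\]
where $\omega(x)=\sup_{|y-x|\le M}|\psi'(y)-\psi'(x)|\le\eta/d$. The first term has $\nu$-integral $o(\eta)$.

To bound $\nu(\omega)$, fix $K\ge1$ and put $y_K=\sup\{x\ge0:G(x)\le K\eta\}\le\infty$. On $(-\infty,y_K]$ the total variation of $\psi'$ is at most $CK\eta$, because $b$, $\psi$ and $m$ are monotone. Cover $[0,y_K-M]$ by consecutive intervals of length $M$. On each interval, $\omega$ is at most the variation of $\psi'$ over that interval and its two neighbours, cut off at $y_K$. By \eqref{eq:spread}, the contribution of $[0,y_K-M]$ to $\nu(\omega)$ is $o(\eta)$. The remaining set has $\nu$-measure at most $\ell/(K\eta)+o(1)$, by Markov's inequality and \eqref{eq:spread}. Thus
\[
\limsup\nu(|R|)/\eta\le C\,\E[W^2;W>M]+C/K .
\]
Letting $M,K\to\infty$ proves $\nu(|R|)=o(\eta)$.

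Finally, $\Psi((x+\Delta)^+)=\Psi(x+\Delta)+\psi(0)(x+\Delta)^-$. So \eqref{eq:stat} with $F=\Psi$ gives \eqref{eq:compare}.
\end{proof}

\subsection*{Control of the Regeneration Cycle}

In this subsection we assume also that $\eta=O(\eps)$. Then \eqref{eq:compare} with $m=1$ gives $\eps\sim\iota\to0$.

\begin{lemma}\label{lem:cycle}
We have $\E_x\Theta\le C\eps^{-2}(1+\eps x)$ for all $x\ge0$. For each $K\ge2d$,
\begin{equation}\label{eq:UI}
\int(\eps x-K)^+\,\nu(\mathrm dx)\le C/K+o(1).
\end{equation}
\end{lemma}

\begin{proof}
First, $b(x)\ge\eps/2$ whenever $\eps x\ge2d$. Otherwise $b\le\eps/2$ on $[0,2d/\eps]$, and $p$ would have mass at least $2(1-\e^{-1})>1$.

Choose $C_0$ with $|1-1/\rho|\le C_0\eps$. Fix a smooth concave function $L$ on $\mathbb R$ such that $L(-1)=0$, $L'>0$, $L''$ has compact support, and $L'(y)=\e^{-(C_0+1)y/d}$ on $[0,2d]$. Put $L_\eps(x)=\eps^{-2}L(\eps x)$.

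For $\eps x\le2d$, the bound $\Delta\le S-T$ and Taylor's formula give, uniformly in $x$,
\[
\E_xL_\eps(x+\Delta)-L_\eps(x)\le C_0L'(\eps x)+d\cdot L''(\eps x)+o(1)=-L'(\eps x)+o(1).
\]
For $\eps x>2d$, concavity bounds the left side by $-L'(\eps x)/(2\rho)$. The negative part of $L_\eps(x+\Delta)$ is at most $CT^21\{\eps T>1\}$, which has mean $o(1)$. Since $L'$ is bounded below, there is $c'>0$ with
\[
\E_x[L_\eps(V_1);V_1>0]\le L_\eps(x)-c'\qquad(x\ge0).
\]
Iteration gives $c'\,\E_x\Theta\le L_\eps(x)$, which proves the first claim.

For the second, let $y=K/\eps$ and $F(x)=((x-y)^+)^2$. Then
\[
\E_xF(V_1)-F(x)\le-\rho^{-1}(\eps x-K)^++\E[W^2;x+W>y].
\]
For a positive recurrent chain, a drift bound $-f_1+f_2$ with $F,f_1,f_2\ge0$ implies $\nu(f_1)\le\nu(f_2)$ \cite[Theorem 14.3.7]{MT}. Hence
\[
\int(\eps x-K)^+\,\nu(\mathrm dx)\le C\,\nu\{\eps x>K/2\}+C\,\E[W^2;\eps W>K/2].
\]
Taking $K=2d$ shows that $\int\eps x\,\nu(\mathrm dx)\le C$. Markov's inequality then gives \eqref{eq:UI}.
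\end{proof}

\begin{lemma}\label{lem:approx}
The limit $\D$ exists, and
\begin{equation}\label{eq:approx}
\D=\int_0^\infty\big[c_a^2g^2+c_s^2(1-g)^2\big]p+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Take $m=1$ in Lemma~\ref{lem:taylor}, so that $\psi=g$ on $[0,\infty)$. The function $f(x)=\Psi(x)-x$ vanishes for $x\le0$. Put
\[
\zeta_n=B_n-\lb T_n+f(V_n+\Delta_n)-f(V_n).
\]
Since $f(V_n+\Delta_n)=f(V_{n+1})$, we have $\sum_{n<\Theta}\zeta_n=Y-\lb X$. By \eqref{eq:taylor}, the conditional mean of $\zeta_n$ given the past is $r(V_n)$, where
\[
r=(\iota-\eps+R)/\rho,\qquad \sup|r|\le C\eps,\qquad \nu(|r|)=o(\eps).
\]
The Markov property and Lemma~\ref{lem:cycle} give
\begin{align*}
\E_0\Big(\sum_{n<\Theta}|r(V_n)|\Big)^2
&\le C\eps\,\E_0\sum_{n<\Theta}|r(V_n)|\,\E_{V_n}\Theta\\
&\le C\,\E_0\Theta\int\frac{|r(x)|}\eps(1+\eps x)\,\nu(\mathrm dx)=o(\E_0\Theta).
\end{align*}
For the last step, bound $\eps x$ by $K+(\eps x-K)^+$, use \eqref{eq:UI}, and let $K\to\infty$.

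The same expansion with $|r|$ replaced by $1$ shows that $\E_0\Theta^2<\infty$. Hence $Y\le\Theta$ and, by Wald's identities, $X$ have finite second moments. So \eqref{eq:regen} applies, with $\E Y=(1-\ell)\E_0\Theta$.

The sum of the martingale differences $\zeta_n-r(V_n)$ over a cycle has second moment $\E_0\Theta\cdot\E_\nu(\zeta_0-r(V_0))^2$. Now
\[
|f(x+\Delta)-f(x)-(g(x)-1)\Delta|\le\min\{W,C\eps W^2\},
\]
which tends to zero in $L^2$. Also $\Prob_\nu(B_0=0)=\ell\to0$, and $B_0$ is independent of $(S_0,U_0)$. Therefore
\[
\zeta_0-r(V_0)=g(V_0)(1-U_0)+(1-g(V_0))(1-S_0)+o(1)\quad\text{in }L^2(\Prob_\nu).
\]
Minkowski's inequality now gives $\D=\nu\big(c_a^2g^2+c_s^2(1-g)^2\big)+o(1)$. By \eqref{eq:compare} with $m=g$ and $m=g^2$, we may replace $\nu$ by the density $p$.
\end{proof}

\subsection*{The Optimal Constant for One General Server}

\begin{proof}[Proof of Theorem~\ref{thm:GI}]
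The hypotheses give $\rho\ell=O(\iota)$. So \eqref{eq:compare} with $m=1$ reads $\eps-\iota=o(\eps+\iota)$. Hence $\eps\sim\iota$, $\eta=O(\eps)$, and $v=1-(1-w)\iota/\eps\to w_0$. With $z=c_s^2/\sigma^2$,
\[
c_a^2g^2+c_s^2(1-g)^2=\frac{c_a^2c_s^2}{\sigma^2}+\sigma^2(g-z)^2 .
\]
Lemma~\ref{lem:mills}(a) gives $|g-z|\ge(\gamma_v(u)-z)^+$. By Lemma~\ref{lem:approx}, $\D\ge\cB(v)+o(1)$. Continuity of $\cB$ gives the lower bound.

For attainment, let $\eps\downarrow0$, $v=w_0$ and $\rho=1-(1-v)\eps$. Take the threshold law of Lemma~\ref{lem:mills}(b) with the same $z$. Then $|g-z|=(\gamma_v(u)-z)^+$. Also $\ell\le\beta=O(\eps)$ and $\iota=1-\rho+\rho\ell=O(\eps)$, so $\eta=O(\eps)$. It follows that $\iota\sim\eps$ and $w\to w_0$, and Lemma~\ref{lem:approx} gives $\D\to\cB(w_0)$.

When $w_0=1$ this construction has $\rho=1$. Then \eqref{eq:taubeta} gives $\beta=\eps/z$ and $\tau=c_a^2/(2\eps)$, and \eqref{eq:B} gives $\cB(1)=\sigma^2(1-z^3)/3$.
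\end{proof}

\section{Examples and Illustrations}\label{sec:examples}

\subsection*{Single-Server Queues}

\begin{example}
{\bf Every constant between $7/12$ and $1$ occurs.}
Consider the balanced M/M/1+G queue with law $G_{\tau,\beta}$. Here $\ell=1/(1+\tau+1/\beta)$ and $g=\max\{u,\ell/\beta\}$. If $\ell\to0$ and $\ell/\beta\to z$, Lemma~\ref{lem:exact} gives
\[
\D\to\tfrac23-z^2+\tfrac43z^3 .
\]
Deterministic patience gives $z=0$ and the finite-buffer constant $2/3$. The choice $\tau=0$ gives $z=1$ and the limit $1$, so balance and reneging together need not produce BRAVO. The optimum $7/12$ occurs at $z=1/2$. It is reached as $\tau\to\infty$ when a fraction $1/\tau$ of the customers have patience $\tau$ and the rest never leave.
\end{example}

\begin{example}
{\bf Balance and small loss are both needed.}
The balanced single-server loss system has $\ell=1/2$ and $\D=1/2$. So Theorem~\ref{thm:balanced} needs a restriction on $\ell$.

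To see the role of balance, let $s=1$, fix $\rho\in(1,2]$, and let $\iota\to0$ in Theorem~\ref{thm:exact}. Then $w\to\infty$, $\gamma_w(\alpha)=\alpha/\rho\to1/\rho$, and $g_*(u)\to1/2$ for $u<1$. Hence $\D_*\to1/2$, while $\ell\to1-1/\rho$. An arbitrarily small overload therefore allows $\D$ to approach $1/2$ with small loss. Theorem~\ref{thm:GI} describes the transition: for $c_a^2=c_s^2=1$, the function $\cB$ decreases from $1$ at $w=0$, through $7/12$ at $w=1$, to $1/2$ as $w\to\infty$.
\end{example}

\subsection*{Many-Server Queues}

\begin{example}
{\bf Exponential patience.}
Let $\rho=1$, and let each waiting customer renege at $\kappa>0$ times the rate of one server. Then $b(x)=1-\e^{-\kappa x/s}$. This is Example~1 of \cite{DNW} with an unlimited buffer.

Let $s\to\infty$ and put $x=y\sqrt{s/\kappa}$. The function $\int_0^xb$ is convex in $y$ and tends to $y^2/2$, so dominated convergence applies. It gives $\alpha/\ell\sim\sqrt{\pi s/(2\kappa)}$, and hence $a/\alpha\to\sqrt\kappa$ by \eqref{eq:ell}. Under the density $p/\alpha$, the variable $g/\alpha$ converges in distribution to $\Xi$ of \eqref{eq:Xi}. Lemmas~\ref{lem:exact} and~\ref{lem:poisson} yield
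\[
\D\to1-\frac4\pi\Big[1-\log2+(3\log2-2)\frac{\sqrt\kappa}{(1+\sqrt\kappa)^2}\Big].
\]
So BRAVO holds for every $\kappa$, and the constant is the same for $\kappa$ and $1/\kappa$. It is smallest at $\kappa=1$, where it equals $1-(2-\log2)/\pi\approx0.5840$.
\end{example}

\begin{example}
{\bf The best balanced many-server queue.}
Since $a_*>1/2$, the minimizer in Theorem~\ref{thm:exact} has $\tau=0$. A customer who finds all servers busy leaves at once with probability
\[
\beta\sim\frac{a_*}{1-a_*}\sqrt{\frac2{\pi s}}\approx\frac{1.009}{\sqrt s},
\]
and otherwise waits until served. Then $\D\to\cC(a_*)\approx0.5389$. This compares with $0.5840$ for the best exponential patience and $0.6018$ for the best finite buffer without reneging. By Theorem~\ref{thm:balanced}, no patience distribution and no monotone scheme of balking and reneging rates has a smaller limit at balance with vanishing loss.
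\end{example}

\end{document}
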